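\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\pos}{\operatorname{pos}}

\title{Universality of Distance Transforms and Conditionally Tight Time Bounds for Spring Models with Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distance transforms minimize a tree of quadratic springs over a grid of $N$ points in $O(N)$ time, whatever the signs of the springs. We study how much of this survives on graphs with loops. We first prove, unconditionally, that springs are universal in every fixed dimension $d\ge2$. With suitable unary terms, a chain of $O(1/\eta)$ identical Euclidean springs enforces an arbitrary map on $M$ labels in a grid of $O(M^{1+\eta})$ points, and this length is optimal up to a constant factor.

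We deduce that the classical algorithms have optimal worst-case exponents of $N$, even when all springs are attractive and equal. The exponent is $2$ for closed contours (assuming the $k$-cycle hypothesis), $\tau+1$ for graphs with a loop cutset of size $\tau$ (assuming SETH), and $w+1$ for treewidth $w\ge3$ (assuming the Max-3-SAT hypothesis). On a $1D$ grid with polynomially bounded stiffnesses, the exponent for models with $r$ repulsive springs is $r+1$ (assuming SETH), and for models with $K$ parts and arbitrary signs it is $\Theta(K)$ (assuming ETH).
\end{abstract}

\section{Introduction}

A deformable part model places the parts of an object on a grid, trading appearance costs against the energy of springs between the parts \cite{FH05}. Write $[n]=\{0,\dots,n-1\}$, and let the grid be $[n]^d$, with $N=n^d$ points. A \emph{spring model} on a graph $G$ has the energy
\begin{equation}
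E(p)=\sum_{v} I_v(p_v)+\sum_{uv\in G}\alpha_{uv}\,\|p_u-p_v\|^2 ,
\label{eqn:energy}
\end{equation}
where $p_v$ is the position of part $v$ and the unary terms $I_v$ are arbitrary tables. Linear terms and rest offsets can be absorbed into these tables. A spring is \emph{attractive} if its stiffness $\alpha_{uv}$ is positive, and \emph{repulsive} if it is negative. \emph{Inference} means computing $\min E$.

If $G$ is a tree, inference needs one distance transform
\begin{equation}
D(x)=\min_p\; I(p)+\alpha\|p-x\|^2
\end{equation}
per spring. Felzenszwalb and Huttenlocher \cite{FH12} compute it in $O(N)$ time for $\alpha>0$. Sahasrabudhe and Chandra \cite{SC} treat the opposite sign. They suggest that the two transforms together solve any inference problem with quadratic terms, so that the signs in a model may be chosen freely. We determine what this freedom, and the passage from one dimension to two, cost when $G$ has loops.

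Throughout, $d$ and $G$ are fixed and $N$ grows. Table entries and stiffnesses are integers of magnitude $N^{O(1)}$, and time is measured on a word RAM.

\begin{defn}[Exponent]
The exponent of a graph, under given restrictions on its stiffnesses, is the infimum of all $e$ such that inference on it takes $O(N^e)$ time. The exponent of a family is the supremum of the exponents of its graphs.
\end{defn}

Our bounds are listed below. A \emph{loop cutset} is a set of parts whose removal leaves a forest. In the first three rows, the lower bounds hold even when all springs are attractive and equally stiff.

\begin{center}
\begin{tabular}{lllll}
\hline
Grid & Family & Known algorithm & Exponent & Assuming\\
\hline
$d\ge2$ & cycles & $O(N^2)$ & $2$ & $k$-cycle\\
$d\ge2$ & loop cutset of size $\tau$ & $O(N^{\tau+1})$ & $\tau+1$ & SETH\\
$d\ge2$ & treewidth $w\ge3$ & $O(N^{w+1})$ & $w+1$ & Max-3-SAT\\
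$d=1$ & $r$ repulsive springs & $N^{r+1}\log^{O(1)}N$ & $r+1$ & SETH\\
$d=1$ & $K$ parts, any signs & $O(N^K)$ & $\Theta(K)$ & ETH\\
\hline
\end{tabular}
\end{center}

Each lower bound is an explicit reduction and rests on one of the following unproved hypotheses. Here $\nu$ is the number of Boolean variables.
\begin{enumerate}
\item \textbf{ETH} \cite{IP}. For some $\delta>0$, 3-SAT has no $O(2^{\delta\nu})$ algorithm.
\item \textbf{SETH} \cite{IP}. For every $\delta>0$ there is a $q$ such that $q$-SAT has no $O(2^{(1-\delta)\nu})$ algorithm.
\item \textbf{Max-3-SAT} (see \cite{LVW}). For no $\delta>0$ can the least number of violated clauses of a 3-CNF formula be found in $O(2^{(1-\delta)\nu})$ time.
\item \textbf{$k$-cycle} \cite{Ancona}. For every $\delta>0$ there is a $k$ such that a $k$-cycle in a directed graph with $m$ arcs cannot be detected in $O(m^{2-\delta})$ time.
\end{enumerate}

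Loopy part models have been handled by conditioning on a few parts \cite{Pearl,CFH}, by branch and bound \cite{TS}, and by decomposition \cite{BK}. Earlier lower bounds in the number of labels \cite{Marx,CSH,LVW,BS} use freely chosen pairwise tables. So they do not cover springs, which beat general tables by a factor of $N$ already on a single edge. NP-hardness results \cite{KU,LSH} let the number of parts grow and do not determine the exponent. We know of no earlier tight superlinear bounds for springs.

The obstacle is that a spring has one parameter, while a reduction needs arbitrary constraints. Our main tool, Theorem~\ref{thm:universal}, is unconditional: a short chain of identical springs in the plane can enforce any map between its two ends. The proof borrows two classical ideas. One is the coding of a shift register by the baker's map, as used by Moore \cite{Moore}. The other is the Bene\v{s} network \cite{Benes}. What is new is their exact realization by distance transforms on a grid of nearly minimal size.

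Section~\ref{sec:duality} explains how a spring acts as a constraint. Section~\ref{sec:construction} builds the chain and proves that its length is optimal. Section~\ref{sec:runtime} proves the bounds in the table, and Section~\ref{sec:applications} draws consequences for part models.

\section{Duality between Springs and Constraints}
\label{sec:duality}

Up to unary terms, a spring of stiffness $\alpha$ is the product $-2\alpha\langle p_u,p_v\rangle$. On a line, therefore, twice any integer quadratic form in the positions is a spring energy. Its repulsive springs are the cross terms with positive coefficients. Translating the grid changes nothing. Reflecting one part, $p_v\mapsto-p_v$, changes the signs of the springs at $v$. On a tree, reflections make every spring attractive. On a cycle, they preserve the parity of the number of repulsive springs.

We may \emph{forbid} positions by giving them the unary value $+\infty$. In a final instance, $+\infty$ is replaced by a sufficiently large integer of magnitude $N^{O(1)}$.

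\begin{defn}[Chain]
A chain is a spring model on a path, with all stiffnesses equal to $1$ and unary values in $\mathbb Z\cup\{+\infty\}$. It \emph{enforces} a relation $R$ if its energy is never negative and $R$ is the set of pairs (first position, last position) of its zero-energy configurations. It enforces a map if it enforces the graph of that map.
\end{defn}

Joining two chains at an end part, and adding their unary terms there, composes their relations. Reversing a chain inverts its relation. Forbidding further positions removes exactly the zero-energy configurations that use them.

\begin{lmm}
Let $A\subset\mathbb Z$ be finite, and let $\mu:A\to[m]$ be nondecreasing and onto. Then a single spring on a line enforces $\mu$.
\label{lmm:monotone}
\end{lmm}
\begin{proof}
Restrict the two parts to $a\in A$ and $b\in[m]$. Put $t_j=\min\mu^{-1}(j)$ and
\[
H(a,b)=\sum_{j=1}^{b}(2t_j-1-2a).
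\]
The $j$-th summand is negative if $j\le\mu(a)$ and positive otherwise. Hence $H(a,b)-H(a,\mu(a))\ge0$, with equality only for $b=\mu(a)$. This function equals $(a-b)^2$ plus integer unary terms.
\end{proof}

Squared distances add over coordinates. So one spring in the plane enforces any map that acts on each coordinate separately as in Lemma~\ref{lmm:monotone}.

\section{Construction}
\label{sec:construction}

We work in the plane until Section~\ref{sec:dimensions}. Fix a power of two $B\ge2$ and an even number $L=2\ell\ge2$. Put $m=B^\ell$ and $n=4Bm$, so that
\[
N=16\,B^{L+2}.
\]
A \emph{word} is a string of digits from $[B]$, of length $L$ unless stated otherwise. A bar denotes the value of a string in base $B$, with the most significant digit first. We identify the word $u$ with the grid point
\[
\pos(u)=\bigl(\,\overline{u_{\ell+1}\cdots u_L}\,,\ \overline{u_\ell\cdots u_1}\,\bigr).
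\]
This is a bijection between the words and $[m]^2$.

\subsection{Shifting a Word}

Shifting a word by one place moves the leading digit of the first coordinate to the head of the second. We do this by copying the digit and then erasing the original. For a triple $e=(c,X,Y)\in[B]\times[m]^2$, define
\begin{align*}
P(e)&=(4mc+X,\ Y),\\
Z(e)&=(4mc+X,\ 4mc+Y),\\
Q(e)&=(X,\ 4mc+Y).
\end{align*}
Each of these points lies in $[n]^2$ and determines $e$.

\begin{lmm}
One spring enforces the map $P(e)\mapsto Z(e)$, and one spring enforces $Q(e)\mapsto Z(e)$.
\label{lmm:copy}
\end{lmm}
\begin{proof}
Give the first part the unary value $8mcY$ at $P(c,X,Y)$. Give the second part the value $-8mc'Y'-16m^2c'^2$ at $Z(c',X',Y')$. Forbid all other positions. Writing $\Delta c=c-c'$, and similarly for $X$ and $Y$, the energy is
\[
(4m\,\Delta c+\Delta X)^2+(\Delta Y)^2+8mY\Delta c .
\]
If $\Delta c=0$, this is $(\Delta X)^2+(\Delta Y)^2$, which vanishes exactly when the triples agree. If $\Delta c\ne0$, it is at least $9m^2(\Delta c)^2-8m^2|\Delta c|>0$. Exchanging the coordinates gives the second claim.
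\end{proof}

\begin{lmm}
For any set $\mathcal W$ of words of length $L+1$, a chain of four springs enforces
\[
\{(\omega_1\cdots\omega_L,\ \omega_2\cdots\omega_{L+1}) : \omega\in\mathcal W\}.
\]
\label{lmm:shift}
\end{lmm}
\begin{proof}
Words $\omega$ of length $L+1$ correspond bijectively to triples $e=(c,X,Y)$ through
\[
c=\omega_{\ell+1},\qquad X=\overline{\omega_{\ell+2}\cdots\omega_{L+1}},\qquad Y=\overline{\omega_\ell\cdots\omega_1}.
\]
Define $\mu(4mc+X)=\lfloor(mc+X)/B\rfloor$ for $c\in[B]$ and $X\in[m]$. This map is nondecreasing and onto $[m]$, and
\[
\pos(\omega_1\cdots\omega_L)=(\mu(4mc+X),\,Y),\qquad
\pos(\omega_2\cdots\omega_{L+1})=(X,\,\mu(4mc+Y)).
\]
Consider the sequence of positions
\[
\pos(\omega_1\cdots\omega_L),\quad P(e),\quad Z(e),\quad Q(e),\quad \pos(\omega_2\cdots\omega_{L+1}).
\]
Lemma~\ref{lmm:monotone} supplies the two outer springs, and Lemma~\ref{lmm:copy} the two inner ones. The zero-energy configurations of the resulting chain are exactly these sequences. Finally, forbid $Z(e)$ for the middle part whenever $\omega\notin\mathcal W$.
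\end{proof}

\subsection{Routing}

Let $\psi$ be a partial map from words to words. For $0\le j\le L$, the $j$-th \emph{window} of $u$ is the word $u_{>j}\,\psi(u)_{\le j}$. It consists of the last $L-j$ digits of $u$, followed by the first $j$ digits of $\psi(u)$.

\begin{defn}[Routable map]
The map $\psi$ is routable if $\psi(u)=\psi(u')$ whenever $u$ and $u'$ have the same $j$-th window for some $j$.
\end{defn}

\begin{lmm}
A chain of $4L$ springs enforces any routable map $\psi$.
\label{lmm:pass}
\end{lmm}
\begin{proof}
Join $L$ chains from Lemma~\ref{lmm:shift}. For the $j$-th one, use the words $u_{\ge j}\,\psi(u)_{\le j}$ with $u$ in the domain of $\psi$. The successive windows of $u$ give a zero-energy configuration from $u$ to $\psi(u)$.

Conversely, in a zero-energy configuration the $j$-th chain leads from window $j-1$ to window $j$ of some word $u^{(j)}$. The words $u^{(j)}$ and $u^{(j+1)}$ then share their $j$-th window, so they have the same image. The configuration therefore starts at $u^{(1)}$ and ends at $\psi(u^{(L)})=\psi(u^{(1)})$.
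\end{proof}

The next lemma is the rearrangeability of Bene\v{s} networks \cite{Benes}. We prove it in the form that we need.

\begin{lmm}
Every permutation $\pi$ of the words equals $\psi_2^{-1}\circ\psi_1$ for two routable permutations $\psi_1,\psi_2$. Hence a chain of $8L$ springs enforces $\pi$.
\label{lmm:benes}
\end{lmm}
\begin{proof}
We assign a word $\sigma(u)$ to each $u$, one digit at a time, so that for every $j$ both maps
\[
u\mapsto u_{>j}\,\sigma(u)_{\le j}\qquad\text{and}\qquad u\mapsto \pi(u)_{>j}\,\sigma(u)_{\le j}
\]
are bijections. This holds for $j=0$. Suppose it holds for $j-1$. Form a bipartite multigraph with one edge for each $u$, joining $u_{>j}\,\sigma(u)_{<j}$ on the left to $\pi(u)_{>j}\,\sigma(u)_{<j}$ on the right. By the hypothesis it is $B$-regular.

Taking alternate edges along Euler tours splits a regular bipartite multigraph of even degree into two of half the degree. As $B$ is a power of two, repeated splitting yields $B$ perfect matchings. Let $\sigma(u)_j$ be the index of the matching that contains the edge of $u$. Both maps are then injective for $j$, and so bijective.

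Set $\psi_1=\sigma$ and $\psi_2=\sigma\circ\pi^{-1}$. These are permutations, and each is routable because its windows determine its argument. Join the chain for $\psi_1$ to the reversed chain for $\psi_2$.
\end{proof}

\subsection{Algorithm}

Let $M\le B^{L-1}$, and identify each integer in $[B^L]$ with the word of its digits. Algorithm~\ref{alg:chain} builds a chain for an arbitrary map on $[M]$.

\begin{algorithm}[h]
\caption{Function buildChain}
\label{alg:chain}
\begin{algorithmic}[1]
\State \textbf{Input:} a map $\phi:[M]\to[M]$
\State Round the size of each nonempty set $\phi^{-1}(y)$ up to a power of $B$.
\State Lay out consecutive intervals $J_y$ of these sizes, starting at $0$, largest first.
\State $\pi_1\gets$ a permutation of the words that sends each $\phi^{-1}(y)$ into $J_y$
\State $\rho\gets$ the partial map that sends all of $J_y$ to $\min J_y$
\State $\pi_2\gets$ a permutation of the words that sends each $\min J_y$ to $y$
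\State Join the chains for $\pi_1$, $\rho$ and $\pi_2$, and restrict the first part to $[M]$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Universality]
Let $B\ge2$ be a power of two, let $L\ge2$ be even, and let $M\le B^{L-1}$. For every map $\phi:[M]\to[M]$, Algorithm~\ref{alg:chain} returns a chain of $20L$ springs that enforces $\phi$ on the square grid with $N=16B^{L+2}$ points. Its finite unary values have magnitude $O(N)$, and the algorithm takes $O(L^2N)$ time.
\label{thm:universal}
\end{thm}
\begin{proof}
The intervals have total size at most $BM\le B^L$, so they fit. Since the largest come first, an interval of size $B^a$ starts at a multiple of $B^a$. It therefore consists of all words with a certain prefix.

If $u\in J_y$, then $u$ and $\rho(u)$ both have the prefix of $J_y$, and so does $\rho(u)_{\le j}\,u_{>j}$. This last word is determined by the $j$-th window of $u$. Thus the window determines $J_y$, and $\rho$ is routable. We have $\phi=\pi_2\circ\rho\circ\pi_1$ on $[M]$, so Lemmas~\ref{lmm:pass} and~\ref{lmm:benes} give a correct chain of $8L+4L+8L$ springs.

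The unary values in Lemmas~\ref{lmm:monotone} and~\ref{lmm:copy} are $O(n^2)$. Each of the $2L$ decompositions into matchings takes $O(B^L\log B)$ time. Each of the $O(L)$ tables is filled in $O(LN)$ time, using prefix sums for Lemma~\ref{lmm:monotone}.
\end{proof}

Given a square grid with $N\ge512M$ points, take the largest $B$ with $16B^5M\le N$, and then the least admissible $L$. The chain fits in this grid and has length $O(1+\log M/\log(N/M))$. This is optimal up to a constant factor.

\begin{thm}
Mark $M$ points in a grid of $N$ points, in any dimension. If every permutation of the marked points is enforced by a chain of at most $T$ springs, then
\[
T\ \ge\ \frac{\ln(M/e)}{\ln(eN/M)} .
\]
\label{thm:length}
\end{thm}
\begin{proof}
A spring without unary terms enforces equality, so we may assume that all chains have exactly $T$ springs. Fix a permutation and its chain. For each marked point, choose a zero-energy configuration that starts there.

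Cut these $M$ configurations at one spring, and rejoin the pieces by a different matching. Some new configuration has a wrong pair of ends, so the total energy becomes positive. Only the contribution of the cut spring has changed. Hence the original matching is the unique matching of least total squared length between the positions on the two sides. In particular, the positions on each side are distinct.

The permutation is therefore determined by the $M$-element sets occupied by the $T-1$ inner parts. So $(M/e)^M\le M!\le\binom NM^{T}\le(eN/M)^{MT}$.
\end{proof}

\subsection{Arbitrary Dimensions}
\label{sec:dimensions}

For $d\ge3$, take $L=d\ell$ and keep the side $n=4B^{\ell+1}$. Cut a word into $d$ segments of $\ell$ digits, and store the $i$-th segment, reversed, in coordinate $i$. Lemma~\ref{lmm:shift} applies to any two coordinates, while the springs enforce equality in the others. The forbidden positions of the middle part may depend on all $d$ coordinates.

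To enforce a routable map $\psi$, rewrite the segments in order. For segment $i$, let coordinate $i$ play the role of the second coordinate, and any other coordinate the role of the first. Together they encode a word of $2\ell$ digits that begins with segment $i$. Shift this word $2\ell$ times. In the first $\ell$ shifts, append the digits of the $i$-th segment of $\psi(u)$. In the remaining shifts, append the digit that is being dropped.

After each shift, the position is an injective function of a window of $u$. The function and the index of the window depend only on the number of shifts made. So the proof of Lemma~\ref{lmm:pass} goes through with $8L$ springs, and Theorem~\ref{thm:universal} holds with $40L$ springs and $N=4^dB^{L+d}$.

For $d=1$ there is no such theorem. The optimal matchings in the proof of Theorem~\ref{thm:length} preserve order on a line, so a chain can enforce no permutation other than the identity.

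\section{Runtime Complexity Analysis}
\label{sec:runtime}

\subsection{Loops in Two or More Dimensions}

\begin{defn}[Table model]
A table model on a directed graph $H$ gives each vertex $v$ a state $s_v\in[M]$, at a tabulated cost in $\{0,\dots,W\}\cup\{+\infty\}$, where $W=M^{O(1)}$. Each arc $uv$ carries a map $\phi_{uv}$ and requires $s_v=\phi_{uv}(s_u)$. The task is to find the least total cost, which may be $+\infty$.
\end{defn}

\begin{cor}[to Theorem~\ref{thm:universal}]
Fix $d\ge2$, a graph $H$ and $0<\eta\le1$. There is a graph $G$, obtained by replacing each arc of $H$ with a path of $O(1/\eta)$ edges, with the following property. Every table model on $H$ reduces in $O(M^{1+\eta})$ time to inference on $G$, with $N=O(M^{1+\eta})$ and equal attractive springs.
\label{cor:simulate}
\end{cor}
\begin{proof}
Let $L$ be the least positive multiple of $d$ with $(L+d)/(L-1)\le1+\eta$. Let $B\ge2$ be the least power of two with $B^{L-1}\ge M$. Then $N=4^dB^{L+d}=O(M^{1+\eta})$.

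Replace each arc by a chain for its map, and multiply the chain energies by $\alpha=|V(H)|\,W+1$. Restrict the vertices of $H$ to $[M]$ and add their costs. A violated chain contributes at least $\alpha$, which exceeds every finite total cost. So the minimum energy equals the least cost when that is finite, and is at least $\alpha$ otherwise.
\end{proof}

With this corollary, the standard technique of splitting the variables of a formula into groups \cite{Williams,LVW} applies to springs.

\begin{thm}
Fix $d\ge2$, and let all springs be attractive and equally stiff.
\begin{enumerate}
\item[(a)] Under the $k$-cycle hypothesis, cycles have exponent $2$. Under the Max-3-SAT hypothesis, their exponent is at least $3/2$.
\item[(b)] Under SETH, for every $\tau\ge1$, graphs with a loop cutset of size $\tau$ have exponent $\tau+1$.
\item[(c)] Under the Max-3-SAT hypothesis, for every $w\ge3$, graphs of treewidth at most $w$ have exponent $w+1$.
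\end{enumerate}
\label{thm:plane}
\end{thm}
\begin{proof}
\textbf{Upper bounds.} For (a) and (b), try all $N^\tau$ placements of the cutset, and solve the remaining forest in $O(N)$ time by distance transforms. For (c), use the junction tree algorithm.

For the lower bounds, fix $0<\varepsilon<1/2$. In each case we find one graph on which the stated exponent cannot be lowered by $\varepsilon$.

\textbf{Lower bounds in (b) and (c).} Let $h\ge2$, and take a formula with $\nu$ variables and at most $q$ literals per clause. After adding $O(1)$ unused variables, split the variables into $h$ equal \emph{groups}, and each group into $q$ equal \emph{blocks}. Put $M=2^{\nu/h}$. The table model has three kinds of vertices.
\begin{enumerate}
\item Each group has a \emph{hub}, whose states are the assignments to that group.
\item Each set $S$ of $q$ blocks has a \emph{checker}, whose states are the assignments to those blocks. Every clause is given to one checker that contains its variables. A checker pays the number of its clauses that are violated.
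\item For each checker and each group that it meets, one more vertex holds an assignment to their common variables. It receives arcs from the checker and the hub, carrying the restriction maps.
\end{enumerate}
Unused states have infinite cost. The least total cost is the least number of violated clauses.

Apply Corollary~\ref{cor:simulate} with $\eta=\varepsilon/(2h)$. The resulting graph $G$ depends only on $d,h,q$ and $\varepsilon$. An $O(N^{h-\varepsilon})$ algorithm for $G$ solves the formula in time
\begin{equation}
2^{\nu(1+\eta)(1-\varepsilon/h)}\,\nu^{O(1)}=O\bigl(2^{(1-\varepsilon/(3h))\nu}\bigr).
\label{eqn:time}
\end{equation}
The graph $G$ is a subdivision of a bipartite graph between hubs and checkers, in which each checker has at most $q$ neighbours.

Removing all hubs but one leaves a forest. For (b), take $h=\tau+1$, and let $q$ be given by SETH for $\delta=\varepsilon/(3h)$.

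For (c), take $h=w+1$ and $q=3$. A tree decomposition has one bag containing all the hubs, one bag for each checker and its at most three hubs, and bags of size three along the subdivided edges. Its width is $\max(h-1,3)=w$.

\textbf{Lower bounds in (a).} Let $k$ be given by the $k$-cycle hypothesis for $\delta=\varepsilon/3$. By colour coding \cite{AYZ}, at the cost of a logarithmic factor, we may assume that the input has vertex layers $V_1,\dots,V_k$, with arcs only from each layer to the next in cyclic order. We discard isolated vertices.

Let $H$ be a cycle of $2k$ vertices. They alternately choose a vertex of $V_i$ and an arc from $V_i$ to $V_{i+1}$, and the maps send an arc to its two ends. Then $M\le2m$, and the feasible states are the $k$-cycles. With $\eta=\varepsilon/4$, an $O(N^{2-\varepsilon})$ algorithm for the cycle $G$ detects them in $O(m^{2-\varepsilon/2}\log m)$ time in all. This contradicts the choice of $k$.

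The bound $3/2$ uses the windows of \cite{LVW}. Arrange the variables in $3t$ equal blocks around a circle. For each run of $t-1$ consecutive blocks, create a vertex that assigns all the other blocks. Make consecutive vertices agree on their common blocks, through an intermediate vertex. The vertices that assign a given block are consecutive, so they all agree on it. Any three blocks miss some run, so every clause can be charged to a vertex. Here $M=2^{(2/3+1/(3t))\nu}$. For large $t$ and small $\eta$, an $O(N^{3/2-\varepsilon})$ algorithm refutes the Max-3-SAT hypothesis.
\end{proof}

Arc weights can be added as costs in the proof of (a). So the weaker assumption that \emph{minimum-weight} $k$-cycle is equally hard, for polynomially bounded weights, already gives exponent $2$.

\subsection{Repulsive Springs in One Dimension}

On a line, loops alone are harmless. The following lemma is the divide-and-conquer search of Aggarwal and Park \cite{AP} for multidimensional Monge arrays.

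\begin{lmm}
For fixed $K$, inference on a line with $K$ parts and only attractive springs takes $O(N\log^{K-1}N)$ time.
\label{lmm:attractive}
\end{lmm}
\begin{proof}
The energy satisfies $E(x\wedge z)+E(x\vee z)\le E(x)+E(z)$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. We show by induction on $K$ that a box whose side lengths sum to $s$ is searched in $O(s\log^{K-1}(2s))$ time. For $K=1$, scan it.

Otherwise, fix the last coordinate at its middle value, and find an optimal $z$ with that value. If $x_K<z_K$, then $E(x\vee z)\ge E(z)$, so $E(x\wedge z)\le E(x)$. Smaller values of the last coordinate thus need to be searched only in the box below $z$. By symmetry, larger values need only the box above $z$. Recurse on both boxes. There are $O(\log(2s))$ levels. On each level there are at most $s$ boxes, and their sides overlap only at endpoints, so their side lengths sum to $O(s)$.
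\end{proof}

\begin{thm}
On a line, inference on a fixed graph with $r$ repulsive springs takes $N^{r+1}\log^{O(1)}N$ time. Under SETH, for every $r\ge1$ and $\varepsilon>0$, there is a fixed graph with exactly $r$ repulsive springs on which inference has no $O(N^{r+1-\varepsilon})$ algorithm. The magnitudes of the stiffnesses are part of the input.
\label{thm:line}
\end{thm}
\begin{proof}
For the upper bound, try all positions of one end of each repulsive spring, and apply Lemma~\ref{lmm:attractive}.

For the lower bound, we must simulate $h=r+1$ hubs with only $r$ repulsive springs. Assume $\varepsilon<1/2$, and let $q$ be given by SETH for $\delta=\varepsilon/(3h)$. Split the variables into equal groups $0,\dots,r$, each of $t=\lceil2hq/\varepsilon\rceil$ equal blocks. A block has $B=2^{\nu/(ht)}$ assignments, and a group has $M=B^t$. The hub $x_s\in[M]$ holds the assignment to group $s$. For a block $j$ of that group, let $b_j(x_s)\in[B]$ be its assignment.

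\textbf{Mirrors and readers.} For each $s\ge1$, add a part $\bar x_s$ with the term $(x_s+\bar x_s)^2$. For each block $j$ of such a group, add two parts $y_j^+$ and $y_j^-$, with the intended values
\[
y_j^{\pm}=Bx_s\pm b_j(x_s).
\]
Both values increase strictly with $x_s$. So Lemma~\ref{lmm:monotone}, applied to the inverse maps, enforces each of them with one attractive spring. Let $E_0\ge0$ be the sum of all these terms. When $E_0=0$, we have
\begin{equation}
y_j^{\pm}+B\bar x_s=\pm\, b_j(x_s).
\label{eqn:bothsigns}
\end{equation}
Thus $b_j$ and $-b_j$ are both linear forms in the positions with \emph{nonnegative} coefficients.

\textbf{Checkers.} Group $0$ has no mirror, so every checker will carry a full copy of $x_0$. For a set $S$ of $q$ blocks, list its blocks outside group $0$ as $j_0,j_1,\dots$, and put $\gamma_S=\sum_iB^i\,b_{j_i}<B^q$. By \eqref{eqn:bothsigns} there are linear forms $\gamma_S^+$ and $\gamma_S^-$ in the parts $y_j^\pm$ and $\bar x_s$, with nonnegative coefficients, that equal $\gamma_S$ and $-\gamma_S$ when $E_0=0$. Add a part $z_S\in[B^qM]$ and the quadratic form
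\[
F_S=(z_S-B^qx_0)^2-2z_S\,\gamma_S^+-2B^qx_0\,\gamma_S^--\gamma_S^+\gamma_S^- .
\]
No cross term of $F_S$ has a positive coefficient. When $E_0=0$,
\[
F_S=(z_S-B^qx_0-\gamma_S)^2 .
\]
If this vanishes too, the digits of $z_S$ reveal all the blocks in $S$. Give each of the $C$ clauses to a set $S$ that contains its variables. Let $c_S(z_S)$ count the clauses of $S$ violated by the assignment read from $z_S$.

\textbf{Energy.} All parts fit in $\{-B^qM,\dots,B^qM\}$, so $N=O(M^{1+\eta})$ with $\eta=\varepsilon/(2h)$. Set
\[
E=A\,E_0+(C+1)\sum_SF_S+\sum_Sc_S(z_S),
\]
where $A=N^{O(1)}$ exceeds $C+(C+1)\max|\sum_SF_S|$. If $E_0>0$, then $E>C$. If $E_0=0$ and some $F_S\ne0$, then again $E>C$. The remaining configurations correspond to the assignments of the formula, and on them $E$ counts the violated clauses.

The only positive cross terms are the $r$ products $x_s\bar x_s$. So $2E$ is a spring energy with exactly $r$ repulsive springs, on a graph that depends only on $r,q$ and $t$. An $O(N^{h-\varepsilon})$ algorithm would solve $q$-SAT within the time \eqref{eqn:time}, contradicting the choice of $q$.
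\end{proof}

\subsection{The Number of Parts}

For general tables, a bound of $N^{\Omega(K)}$ on $K$ parts follows from the clique problem. Simulating each table separately would use on the order of $K^2$ parts. We avoid this loss by checking all consistency conditions together, with a polynomial identity.

\begin{thm}
Under ETH there is a constant $c>0$ such that, for every sufficiently large $K$, inference on a line with $K$ parts and arbitrary stiffnesses has no $O(N^{cK})$ algorithm.
\label{thm:parts}
\end{thm}
\begin{proof}
Under ETH there is a $\delta>0$ such that 3-colouring a graph with $\nu$ vertices and maximum degree $4$ has no $O(2^{\delta\nu})$ algorithm \cite{IPZ,GJS}. Let $k=\lfloor K/3\rfloor$. Split the vertices evenly into $k$ groups. Classify the edges by the groups of their ends, and deal each class evenly into $k$ piles. For $i,j\in[k]$, let $V_{ij}$ consist of the vertices of group $i$ that lie on an edge of pile $j$. Then $|V_{ij}|\le8\nu/k^2+O(k)$. Encode the colourings of $V_{ij}$ by integers below $C=3^{\max|V_{ij}|}$, and put $R=k^{k+1}C$.

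For each group $i$, a part $u_i$ may take the values $\sum_jx_{ij}R^j$, where the $x_{ij}$ are the restrictions of one colouring of the group. For each pile $j$, a part $v_j$ may take the values $\sum_ix'_{ij}R^i$, where the $x'_{ij}$ together colour the pile properly. If some pile has no proper colouring, we reject at once. The graph is 3-colourable if and only if some choice has $x_{ij}=x'_{ij}$ for all $i,j$.

For $s=1,\dots,k$, consider the linear form
\[
\Lambda_s=\sum_is^iR^iu_i+R^{2k}\sum_js^{k-j}R^jv_j .
\]
There are no carries in base $R$. For $a\in[2k]$, its digits in places $a$ and $2k+a$ are
\[
\sum_{i+j=a}s^ix_{ij}\qquad\text{and}\qquad s^{k-a}\sum_{i+j=a}s^ix'_{ij}.
\]
Add a part $z_s\in[R^{4k}]$. Allow only those values whose digits $\zeta_0,\zeta_1,\dots$ satisfy $s^k\zeta_a=s^a\zeta_{2k+a}$ for all $a\in[2k]$. Take the energy $\sum_s(z_s-\Lambda_s)^2$.

For given $u$ and $v$, the energy can be made zero exactly when, for each $a$, the polynomial $\sum_{i+j=a}(x_{ij}-x'_{ij})\,s^i$ vanishes at $s=1,\dots,k$. Its degree is less than $k$, so this happens exactly when $x=x'$.

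The model has $3k\le K$ parts and $N=R^{4k}=O(3^{32\nu/k})$, and it is built in $3^{32\nu/k}\nu^{O(1)}$ time. An $O(N^{cK})$ algorithm therefore decides 3-colourability in $2^{O(c+1/k)\nu}$ time, with an absolute constant in the exponent. For small $c$ and large $K$, this contradicts the choice of $\delta$.
\end{proof}

\section{Applications}
\label{sec:applications}

The statements in this section concern exact worst-case inference and rest on the hypotheses named in Theorems~\ref{thm:plane} and~\ref{thm:line}.

An open contour is matched to an image in $O(N)$ time. A closed contour is usually matched by repeating this for every position of one part. By Theorem~\ref{thm:plane}(a), no method saves a fixed power of $N$ for contours of all lengths, even with plain squared Euclidean springs.

On trees, distance transforms lower the junction tree exponent from $2$ to $1$. One might hope for a similar saving at every treewidth. Theorem~\ref{thm:plane}(c) shows that from treewidth $3$ onwards there is none in general: springs have the same exponent as arbitrary pairwise tables.

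Theorem~\ref{thm:line} gives the price of the freedom of sign proposed in \cite{SC}. It costs nothing on a tree. With ordered labels on a general fixed graph, attractive models are solved in nearly linear time, and each spring that is allowed to become repulsive raises the worst-case exponent by exactly one.

\section{Conclusion}

In two or more dimensions, a short chain of Euclidean distance transforms can enforce any map, and we have determined the necessary length up to a constant factor. Under the stated hypotheses, this gives the exact exponent of inference for cycles, for bounded loop cutsets, and for each treewidth from $3$ onwards. A separate construction gives the exponent for $r$ repulsive springs on a line.

The hard instances use adversarial unary tables, and the hard graph grows as $\varepsilon$ shrinks. The results therefore do not determine the exponent of each individual graph, nor do they exclude faster methods for smooth data. For treewidth $2$ in the plane, Theorem~\ref{thm:plane}(b) only places the exponent between $2$ and $3$. We also do not know whether SETH alone implies the quadratic bound for closed contours.

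\begin{thebibliography}{99}
\bibitem{FH05} P. Felzenszwalb and D. Huttenlocher. Pictorial structures for object recognition. \emph{IJCV}, 61, 2005.
\bibitem{FH12} P. Felzenszwalb and D. Huttenlocher. Distance transforms of sampled functions. \emph{Theory of Computing}, 8, 2012.
\bibitem{SC} M. Sahasrabudhe and S. Chandra. Proof of correctness and time complexity analysis of a maximum distance transform algorithm. arXiv:1908.01662, 2019.
\bibitem{IP} R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. \emph{JCSS}, 62, 2001.
\bibitem{LVW} A. Lincoln, V. Vassilevska Williams, and R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. In \emph{SODA}, 2018.
\bibitem{Ancona} B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams, and N. Wein. Algorithms and hardness for diameter in dynamic graphs. In \emph{ICALP}, 2019.
\bibitem{Pearl} J. Pearl. \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.
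\bibitem{CFH} D. Crandall, P. Felzenszwalb, and D. Huttenlocher. Spatial priors for part-based recognition using statistical models. In \emph{CVPR}, 2005.
\bibitem{TS} T.-P. Tian and S. Sclaroff. Fast globally optimal 2D human detection with loopy graph models. In \emph{CVPR}, 2010.
\bibitem{BK} H. Boussaid and I. Kokkinos. Fast and exact: ADMM-based discriminative shape segmentation with loopy part models. In \emph{CVPR}, 2014.
\bibitem{Marx} D. Marx. Can you beat treewidth? \emph{Theory of Computing}, 6, 2010.
\bibitem{CSH} V. Chandrasekaran, N. Srebro, and P. Harsha. Complexity of inference in graphical models. In \emph{UAI}, 2008.
\bibitem{BS} K. Bringmann and J. Slusallek. Current algorithms for detecting subgraphs of bounded treewidth are probably optimal. In \emph{ICALP}, 2021.
\bibitem{KU} D. Keysers and W. Unger. Elastic image matching is NP-complete. \emph{Pattern Recognition Letters}, 24, 2003.
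\bibitem{LSH} M. Li, A. Shekhovtsov, and D. Huber. Complexity of discrete energy minimization problems. In \emph{ECCV}, 2016.
\bibitem{Moore} C. Moore. Unpredictability and undecidability in dynamical systems. \emph{Physical Review Letters}, 64, 1990.
\bibitem{Benes} V. E. Bene\v{s}. \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.
\bibitem{Williams} R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoretical Computer Science}, 348, 2005.
\bibitem{AYZ} N. Alon, R. Yuster, and U. Zwick. Color-coding. \emph{JACM}, 42, 1995.
\bibitem{AP} A. Aggarwal and J. Park. Notes on searching in multidimensional monotone arrays. In \emph{FOCS}, 1988.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{JCSS}, 63, 2001.
\bibitem{GJS} M. Garey, D. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoretical Computer Science}, 1, 1976.
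\end{thebibliography}

\end{document}
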